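# On Necessary and Sufficient Conditions for the Convergence of Riccati Gains of Stable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we determine which approximation schemes produce convergent feedback gains for the infinite-horizon linear quadratic regulator on a Hilbert space. The plant is exponentially stable and the control operator is bounded. Each approximating semigroup $S_n$ is exponentially stable, with no uniformity in $n$, and either the semigroups or their adjoints converge strongly. We prove that the gains converge in norm, for every convergent sequence of data with finitely many outputs, if and only if the adjoint semigroups converge and
$$\Big\|\int_0^\infty\phi(t)S_n(t)\,dt\Big\|\le\Lambda\max\{\|\phi\|_{L^2},\|\hat\phi\|_{L^\infty}\}$$
for all scalar functions $\phi$, with $\Lambda$ independent of $n$. For compact output operators, the exact stability condition is the vector-valued form of this inequality. For the Riccati operators themselves, it is uniform exponential stability. The main step is a dimension-free, two-sided comparison of $\Lambda$ with the largest gain that bounded data can produce. Examples show that the three conditions are distinct, and that uniform boundedness of the semigroups does not suffice.

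## 1. Introduction

Feedback laws for partial differential equations are usually designed on a discretized model. In the linear quadratic regulator (LQR) problem, one minimizes $\int_0^\infty(\|Cz\|^2+\|u\|^2)\,dt$ subject to $\dot z=Az+Bu$, where $A$ generates a $C_0$-semigroup $S(t)$ on a Hilbert space $H$. The optimal control is $u=-\mathcal Kz$. The *functional gain* $\mathcal K=B^*P$ is obtained from the operator-valued Riccati equation
$$A^*P+PA-PBB^*P+C^*C=0.\tag{1}$$
A computation replaces (1) with an equation
$$A_n^*P_n+P_nA_n-P_nB_nB_n^*P_n+C_n^*C_n=0\tag{2}$$
on a subspace $H_n$, and the controller is built from $\mathcal K_n=B_n^*P_n$.

For simulation, the Lax–Richtmyer theorem [20] says exactly which consistent schemes converge. We prove a corresponding theorem for the gains $\mathcal K_n$ of an exponentially stable plant.

### 1.1. Earlier Convergence Theory

The classical results of Gibson [10], Banks and Kunisch [4], and Ito [12] give sufficient conditions. They require convergence of the semigroups, of their adjoints and of the data, together with stabilizability and detectability that are uniform in $n$. Kappel and Salamon [15] and Oostveen, Curtain and Ito [21] work instead with uniform $L^2$ bounds on input and output maps. In all of these results, the gains converge because the operators $P_n$ do. A survey is given in [26], and rates for parabolic problems can be found in [5, 11, 18].

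Two of the hypotheses are delicate. Burns, Ito and Propst [6] showed that a convergent spline scheme for delay equations has adjoints that do not converge strongly. Banks, Ito and Wang [3] observed that standard discretizations of boundary-damped waves lose uniform exponential stability; see [19] for a recent example with interior damping. One remedy is to restore uniform stability by numerical viscosity [24].

Our starting point is Cheung's proposal [8] to reduce the classical list to two conditions: compactness of the coefficient operators, and a single strong convergence hypothesis. The equation in [8] is written in filter form, so in our notation that hypothesis concerns the adjoint semigroups. The time-independent theorem there assumes that each approximating semigroup is exponentially stable, while its proof uses decay constants independent of $n$. This raises the question of what a scheme must actually satisfy. We know of no earlier necessary and sufficient condition for convergence of the gains.

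### 1.2. Contributions of This Work

Assume that $S$ and each $S_n$ are exponentially stable, that $B$ is bounded, and that either $S_n\to S$ or $S_n^*\to S^*$ strongly. Let $\Lambda_1(A_n)$ be the best constant in
$$\Big\|\int_0^\infty\phi(t)S_n(t)\,dt\Big\|\le\Lambda\max\{\|\phi\|_{L^2},\|\hat\phi\|_{L^\infty}\}\tag{3}$$
for scalar $\phi$. Let $\Lambda_\infty(A_n)$ be the corresponding constant for $\int S_n^*(t)\phi(t)\,dt$ with vector-valued $\phi$. Theorems 2 and 3 characterize norm convergence for all convergent sequences of data as follows.

| Quantity | Output operators | Converges if and only if $S_n^*\to S^*$ and |
|---|---|---|
| $P_n$ | compact | the $S_n$ are uniformly exponentially stable |
| $\mathcal K_n$ | compact | $\sup_n\Lambda_\infty(A_n)<\infty$ |
| $\mathcal K_n$ | finitely many outputs | $\sup_n\Lambda_1(A_n)<\infty$ |

Each stability condition is strictly stronger than the one below it, and the last is strictly stronger than $\sup_{n,t}\|S_n(t)\|<\infty$. The first row follows largely from known arguments. The other two are the main results.

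The two norms in (3) reflect two mechanisms. Uniform exponential stability gives the bound by $\|\phi\|_{L^2}$. An energy estimate gives the bound by $\|\hat\phi\|_{L^\infty}$, through von Neumann's inequality. The difficult assertion is that (3) is necessary, because the gain depends nonlinearly on the data and the uniform boundedness principle does not apply. Given a function that violates (3), we use a fixed-point argument to construct a small actuator whose optimal gain is large.

As in the classical theory, our statements range over convergent sequences $(B_n,C_n)$. The necessity proof for gains uses this freedom: it constructs data that tend to zero while the gains are unbounded. We do not prove that convergence for each fixed projected pair $(B,C)$ already implies (3).

### 1.3. Organization of the Paper

Section 2 describes the setting. Section 3 compares the size of the gain with $\Lambda_1$ and $\Lambda_\infty$, and Section 4 proves the equivalence theorems. Section 5 applies them to model problems. Two technical lemmas are placed in the appendix.

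## 2. Problem Setting

### 2.1. Notation

All Hilbert spaces are real and separable. They are complexified when Fourier transforms or spectra are used. Functions of time are defined on $(0,\infty)$ and extended by zero, and integrals of operator-valued functions are taken in the strong sense. For a scalar or vector-valued $\phi\in L^1\cap L^2$, we set
$$\hat\phi(\omega):=\int_0^\infty e^{-i\omega t}\phi(t)\,dt,\qquad \|\phi\|_*:=\max\{\|\phi\|_{L^2},\|\hat\phi\|_{L^\infty}\}.$$
The real and imaginary parts of a complex function $\phi$ have $*$-norm at most $\|\phi\|_*$.

### 2.2. The Regulator Problem

Let $A$ generate an exponentially stable semigroup $S(t)$ on $H$, and let $B\in\mathcal L(U,H)$ and $C\in\mathcal L(H,Y)$. We use the following standard facts [9, §6.2]. There is a unique nonnegative self-adjoint $P\in\mathcal L(H)$ that maps $\mathcal D(A)$ into $\mathcal D(A^*)$ and satisfies (1) on $\mathcal D(A)$. The semigroup $T(t)$ generated by $A-B\mathcal K$ is exponentially stable. For the initial state $x$, the minimal cost is $(Px,x)$, and it is attained by the *optimal pair*
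$$u=-\mathcal KT(\cdot)x,\qquad y=CT(\cdot)x.$$

Define operators with values in $L^2(0,\infty;Y)$ by
$$\Psi x:=CS(\cdot)x,\qquad (Fu)(t):=\int_0^tCS(t-s)Bu(s)\,ds.$$
Their norms are bounded by the $L^2$ norm of $\|CS(\cdot)\|$ and the $L^1$ norm of $\|CS(\cdot)B\|$, respectively. Minimizing $\|u\|^2+\|\Psi x+Fu\|^2$ shows that the optimal pair satisfies
$$y=\Psi x+Fu,\qquad u=-F^*y,\qquad Px=\Psi^*y=\int_0^\infty S^*(t)C^*y(t)\,dt,\tag{4}$$
and that
$$P=\Psi^*(I+FF^*)^{-1}\Psi.\tag{5}$$
Replacing $(B,C)$ by $(s^{-1}B,sC)$ with $s>0$ multiplies $P$ by $s^2$ and $\mathcal K$ by $s$.

The first assertion below is Kalman's return-difference identity [14].

**Lemma 1.** *Let $e\in U$ be a unit vector, and let $(u,y)$ be the optimal pair for the initial state $Be$. Then*
$$\|\hat y(\omega)\|^2+\|e+\hat u(\omega)\|^2=1\quad(\omega\in\mathbb R),\qquad \|y\|_{L^2}^2+\|u\|_{L^2}^2\le\|B\|\|\mathcal K\|.\tag{6}$$

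*Proof.* Let $z=(i\omega-A+B\mathcal K)^{-1}Be$, so that $\hat y=Cz$ and $\hat u=-\mathcal Kz$. Equation (1) gives
$$2\operatorname{Re}\big(Pz,(A-B\mathcal K)z\big)+\|\mathcal Kz\|^2+\|Cz\|^2=0.$$
Since $(A-B\mathcal K)z=i\omega z-Be$, the first term equals $-2\operatorname{Re}(\mathcal Kz,e)$. Adding $\|e\|^2=1$ proves the identity. The inequality holds because the optimal cost is $(PBe,Be)=(\mathcal KBe,e)$. ∎

### 2.3. Approximation Schemes and Data

A *scheme* consists of closed subspaces $H_n\subset H$ and generators $A_n$ of exponentially stable $C_0$-semigroups $S_n(t)$ on $H_n$. The decay constants may depend on $n$. Let $\pi_n$ be the orthogonal projection onto $H_n$. Bounded operators defined on $H_n$ are extended by zero on $H_n^\perp$. We consider two conditions, each required for every $x\in H$, uniformly on bounded time intervals:
$$\textbf{(C)}\quad S_n(t)x\to S(t)x,\qquad\qquad \textbf{(C}^*\textbf{)}\quad S_n^*(t)x\to S^*(t)x.$$
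The scheme is *consistent* if at least one of them holds. In that case $\pi_n\to I$ strongly, and the uniform boundedness principle gives
$$M:=\sup_n\sup_{0\le t\le1}\|S_n(t)\|<\infty.$$

We use the Trotter–Kato theorem [13] in the following form. If $M<\infty$ and $\pi_n\to I$ strongly, then (C) holds exactly when every $v\in\mathcal D(A)$ admits $v_n\in\mathcal D(A_n)$ with $v_n\to v$ and $A_nv_n\to Av$. The same statement applies to the adjoints.

Operators $B_n\in\mathcal L(U,H_n)$ and $C_n\in\mathcal L(H_n,Y)$ are *convergent data* with limit $(B,C)$ if
$$C\text{ is compact},\qquad\|C_n-C\|\to0,\qquad B_n^*x\to B^*x\quad\text{for all }x\in H.$$
They are *norm-convergent* if also $\|B_n-B\|\to0$. For a consistent scheme, the projected data $B_n=\pi_nB$, $C_n=C\pi_n$ are convergent whenever $C$ is compact. Convergence of $\mathcal K_n$ or $P_n$ always means convergence in operator norm to $\mathcal K$ or $P$.

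### 2.4. Two Stability Constants

For any generator $A$ of an exponentially stable semigroup on a Hilbert space $H$, define
$$\Lambda_1(A):=\sup\Big\{\Big\|\int_0^\infty\phi(t)S(t)\,dt\Big\|:\ \phi\text{ real-valued},\ \|\phi\|_*\le1\Big\},$$
$$\Lambda_\infty(A):=\sup\Big\{\Big\|\int_0^\infty S^*(t)\phi(t)\,dt\Big\|:\ \phi\ H\text{-valued},\ \|\phi\|_*\le1\Big\}.$$
Then $\Lambda_1(A)\le\Lambda_\infty(A)\le(\int_0^\infty\|S(t)\|^2dt)^{1/2}<\infty$. For all $E\in\mathcal L(H,Y)$ and all $Y$-valued $\phi\in L^1\cap L^2$, the inequality
$$\Big\|\int_0^\infty S^*(t)E^*\phi(t)\,dt\Big\|\le\Lambda\|E\|\|\phi\|_*\tag{7}$$
holds with $\Lambda=\Lambda_\infty(A)$. If $\dim Y=m<\infty$, expanding $\phi$ in an orthonormal basis shows that it also holds with $\Lambda=m\Lambda_1(A)$.

## 3. A Two-Sided Estimate for the Functional Gain

In this section we consider a single exponentially stable semigroup, and we show that $\Lambda_1$ and $\Lambda_\infty$ measure how large its gains can be. A control operator with $U=\mathbb R$ is identified with a vector $b\in H$.

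For $0<r\le1$, let $\kappa_1(A,r)$ be the supremum of $\|\mathcal K\|$ over all $\|b\|\le r$ and all $C\in\mathcal L(H,\mathbb R)$ with $\|C\|\le1$. Define $\kappa_\infty(A,r)$ in the same way, using compact $C\in\mathcal L(H)$ with $\|C\|\le1$. Both quantities are finite by (5).

### 3.1. The Upper Bound

**Lemma 2.** *If (7) holds with constant $\Lambda$, then every $B\in\mathcal L(U,H)$ and $C\in\mathcal L(H,Y)$ satisfy*
$$\|\mathcal K\|\le\max\{\Lambda\|C\|,\ \Lambda^2\|C\|^2\|B\|\}.$$

*Proof.* Take $e$ and $y$ as in Lemma 1. By (4), $\mathcal K^*e=\Psi^*y$. By (6), $\|y\|_*\le\max\{1,(\|B\|\|\mathcal K\|)^{1/2}\}$. Therefore
$$\|\mathcal K\|\le\Lambda\|C\|\max\{1,(\|B\|\|\mathcal K\|)^{1/2}\},$$
which implies the claim. ∎

### 3.2. A Variational Inequality

The gain tests the semigroup against one function, the optimal output. To reverse Lemma 2, we need an actuator whose optimal output does nearly as well as an arbitrary test function. The next lemma identifies such actuators.

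**Lemma 3.** *Let $U=\mathbb R$, and let $(u,y)$ be the optimal pair for the control operator $b$ and the initial state $b$. Suppose that*
$$b=\xi+\int_0^\infty u(s)S(s)\xi\,ds\tag{8}$$
*for some $\xi\in H$. Then every $Y$-valued $\phi\in L^1\cap L^2$ with $\|\hat\phi\|_{L^\infty}\le\frac12$ satisfies*
$$\mathcal K\xi\ \ge\ (\Psi^*\phi,\xi)-\tfrac13\|\phi\|_{L^2}^2.\tag{9}$$

*Proof.* Put $g=\Psi b$ and $\ell(t)=\mathcal KS(t)b$. The functions $g,\ell,u,y$ all decay exponentially. Apply $C$ and $-\mathcal K$ to the identity
$$T(t)b=S(t)b+\int_0^tS(t-s)b\,u(s)\,ds.$$
This gives $y=g+u*g$ and $u=-\ell-u*\ell$. Hence
$$\hat y=(1+\hat u)\hat g,\qquad(1+\hat\ell)(1+\hat u)=1.\tag{10}$$

Let $\psi=y-\phi$ and $\chi=\psi+\ell*\psi$. The function $\chi$ is supported in $[0,\infty)$, and (10) gives $\psi=\chi+u*\chi$. Applying $CS(t)$ to (8), we obtain
$$g(t)=(\Psi\xi)(t)+\int_0^\infty u(s)(\Psi\xi)(t+s)\,ds\qquad(t\ge0).$$
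Fubini's theorem and (4) now yield
$$(\chi,g)_{L^2}=(\chi+u*\chi,\Psi\xi)_{L^2}=(y-\phi,\Psi\xi)_{L^2}=\mathcal K\xi-(\Psi^*\phi,\xi).$$

We evaluate the same quantity by Plancherel's theorem. By (10), $\hat\chi=\hat\psi/(1+\hat u)$ and $\hat g=\hat y/(1+\hat u)$. By (6) and (10), $|1+\hat u|^2=1-\|\hat y\|^2>0$. Thus
$$(\chi,g)_{L^2}=\frac1{2\pi}\int_{\mathbb R}\frac{\operatorname{Re}(\hat y-\hat\phi,\hat y)}{1-\|\hat y\|^2}\,d\omega.$$
Fix $\omega$, and write $a=\|\hat y(\omega)\|$ and $f=\|\hat\phi(\omega)\|$. The integrand is at least $a(a-f)/(1-a^2)$. This is nonnegative if $a\ge f$. Otherwise $a<f\le\frac12$, and it is at least $-(f^2/4)/(3/4)=-f^2/3$. Integration proves (9). ∎

**Remark 1.** The proof shows that $y$ is a stationary point of
$$\phi\mapsto\frac1{2\pi}\int_{\mathbb R}\log(1-\|\hat\phi\|^2)\,d\omega+2(\phi,\Psi\xi)_{L^2}.$$
Entropy functionals of this kind are familiar from analytic interpolation [7], and they suggested condition (8).

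### 3.3. The Lower Bound

Since $u$ depends on $b$, condition (8) is a nonlinear equation for the actuator. We now solve it with control on the size of the solution.

**Lemma 4.** *Let $j\in\{1,\infty\}$, let $C$ be admissible in the definition of $\kappa_j=\kappa_j(A,r)$, and put $\sigma=\max\{2,(r\kappa_j)^{1/2}\}$. If $\|\xi\|\le r/(1+\sigma\Lambda_1(A))$, then (8) has a solution with $\|b\|\le r$.*

*Proof.* Write $u_b$ for the control in Lemma 3, and let $\Phi(b)$ be the right side of (8). If $\|b\|\le r$, then (6) gives $\|\hat u_b\|_{L^\infty}\le2$ and $\|u_b\|_{L^2}^2\le r\kappa_j$. Therefore $\|u_b\|_*\le\sigma$, and
$$\|\Phi(b)\|\le(1+\sigma\Lambda_1(A))\|\xi\|\le r.$$

By (4), $u_b=-F^*(I+FF^*)^{-1}\Psi b$. The operator $F$ depends continuously on $b$ in operator norm, so $b\mapsto u_b$ is continuous into $L^2$. The map $u\mapsto\int_0^\infty u(s)S(s)\xi\,ds$ is Hilbert–Schmidt from $L^2$ to $H$, because $S(\cdot)\xi$ is square integrable. Hence $\Phi$ is a continuous map of the closed ball of radius $r$ into a relatively compact subset of that ball. Schauder's theorem provides a fixed point. ∎

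These lemmas combine to give the main result of this section.

**Theorem 1.** *Let $A$ generate an exponentially stable semigroup on a Hilbert space. For $j\in\{1,\infty\}$ and $0<r\le1$, the constants $\Lambda_j=\Lambda_j(A)$ and $\kappa_j=\kappa_j(A,r)$ satisfy*
$$\kappa_j\le\max\{\Lambda_j,\ r\Lambda_j^2\},\qquad\Lambda_j\le\frac14+\frac{3\kappa_j}{2r}\max\{2,(r\kappa_j)^{1/2}\}.$$

*Proof.* The first inequality is Lemma 2.

For the second, take an admissible $C$, a function $\phi$ with $\|\phi\|_*\le1$, and a unit vector $x$. The supremum of $L=(\Psi^*\phi,x)$ over these choices is $\Lambda_j$. For $j=1$ this is the definition. For $j=\infty$, let $C$ run through finite-rank orthogonal projections converging strongly to $I$.

With $\sigma$ as in Lemma 4, put
$$\varepsilon=\frac r{1+\sigma\Lambda_j},\qquad\theta=\frac r\sigma\le\frac12.$$
Since $\Lambda_1\le\Lambda_j$, Lemma 4 gives a solution $b$ of (8) with $\xi=\varepsilon x$ and $\|b\|\le r$. Lemma 3, applied to $\theta\phi$, gives $\varepsilon\kappa_j\ge\varepsilon\theta L-\theta^2/3$. Taking the supremum of $L$, we find
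$$\kappa_j\ge\theta\Lambda_j-\frac{\theta^2}{3\varepsilon}=\frac{2r}{3\sigma}\Lambda_j-\frac r{3\sigma^2}.$$
Thus $\Lambda_j\le3\sigma\kappa_j/(2r)+1/(2\sigma)$, and $\sigma\ge2$. ∎

No dimension, decay rate or spectral information enters these inequalities. We will use the second one in the following form.

**Corollary 1.** *Let $0<\delta\le1$ and $\Lambda_j(A)\ge4\delta^{-4}$. Then there are $b$ and $C$ with*
$$\|b\|\le\delta,\qquad\|C\|\le\delta,\qquad\|\mathcal K\|>\delta^{-1}.$$
*Here $C\in\mathcal L(H,\mathbb R)$ if $j=1$, and $C\in\mathcal L(H)$ is compact if $j=\infty$.*

*Proof.* If $\kappa_j(A,\delta^2)\le\delta^{-2}$, Theorem 1 would give $\Lambda_j\le\frac14+3\delta^{-4}<4\delta^{-4}$. So some data with $\|b\|\le\delta^2$ and $\|C\|\le1$ have $\|\mathcal K\|>\delta^{-2}$. Replace them by $(\delta^{-1}b,\delta C)$. ∎

## 4. Equivalence Theorems for Riccati Approximations

We now return to schemes. Corollary 1 will show that the stability conditions are necessary. It remains to prove their sufficiency and the necessity of (C\*).

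### 4.1. Approximation Error

For $\tau\ge1$, define the open-loop error
$$\delta_n(\tau):=\sup_{0\le t\le\tau}\big(\|C_nS_n(t)-CS(t)\|+\|C_nS_n(t)B_n-CS(t)B\|\big).$$

**Lemma 5.** *Let $(B_n,C_n)$ be convergent data, and suppose that every $S_n$ satisfies (7) with the same constant $\Lambda$. Then there are $c,\alpha>0$, independent of $n$ and of $\tau\ge1$, such that*
$$\|\mathcal K_n-\mathcal K\|\le c\sqrt\tau\,\big(\delta_n(\tau)+e^{-\alpha\tau}\big).\tag{11}$$
*If (C\*) also holds, then $\mathcal K_n\to\mathcal K$.*

*Proof.* Choose $\alpha>0$ with $\|S(t)\|+\|T(t)\|\le ce^{-\alpha t}$, and put $\eta=\delta_n(\tau)+e^{-\alpha\tau}$. Convergent data are bounded, so Lemma 2 gives $\|\mathcal K_n\|\le c$.

Fix unit vectors $e\in U$ and $z\in H$. Let $(u_n,y_n)$ be the optimal pair of the approximate problem for the initial state $B_ne$. Let $(v,w)$ be the optimal pair of the exact problem for $z$. By Lemma 1 and the decay of $T$,
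$$\|u_n\|_{L^2}+\|y_n\|_{L^2}\le c,\qquad\|\hat y_n\|_{L^\infty}\le1,\qquad\|v(t)\|+\|w(t)\|\le ce^{-\alpha t}.$$

Put $\rho=y_n-\Psi Be-Fu_n$. Using (4) for both problems, we have
$$(y_n,\Psi z)=(y_n,w)+(u_n,v)+\big((F_n-F)^*y_n,v\big),$$
$$(y_n,w)=(\rho,w)+(Be,Pz)-(u_n,v).$$
Since $\mathcal K_n^*e=\Psi_n^*y_n$, it follows that
$$\big((\mathcal K_n-\mathcal K)^*e,z\big)=\big((\Psi_n-\Psi)^*y_n,z\big)+\big((F_n-F)^*y_n,v\big)+(\rho,w).\tag{12}$$

For $a\ge1$, the Fourier transform of $y_n(a+\cdot)$, as a function on $(0,\infty)$, differs from $e^{i\omega a}\hat y_n$ by at most $\|y_n\|_{L^1(0,a)}$. Hence $\|y_n(a+\cdot)\|_*\le c\sqrt a$. Applying (7) with $E=C_nS_n(\tau)$ gives, for $t\ge0$,
$$\Big\|\int_\tau^\infty S_n^*(s)C_n^*y_n(t+s)\,ds\Big\|\le c\sqrt{t+\tau}\,\|C_nS_n(\tau)\|\le c\sqrt{t+\tau}\,\eta.\tag{13}$$

Now split the integral
$$\big((F_n-F)^*y_n\big)(t)=\int_0^\infty\big(C_nS_n(s)B_n-CS(s)B\big)^*y_n(t+s)\,ds$$
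at $s=\tau$. The part over $(0,\tau)$ is at most $c\sqrt\tau\,\delta_n(\tau)$. The exact tail is at most $ce^{-\alpha\tau}$, and the approximate tail is controlled by (13). The whole integral is therefore at most $c\sqrt{t+\tau}\,\eta$. The same argument with $t=0$, without the control operators, gives $\|(\Psi_n-\Psi)^*y_n\|\le c\sqrt\tau\,\eta$. By the decay of $v$, the first two terms of (12) are at most $c\sqrt\tau\,\eta$.

Finally, $\|\rho\|_{L^2}\le c$ by the definition of $\rho$. We also have $\rho=(\Psi_nB_n-\Psi B)e+(F_n-F)u_n$, so
$$\|\rho(t)\|\le c(1+\sqrt t)\,\delta_n(\tau)\qquad(t\le\tau).$$
The decay of $w$ gives $|(\rho,w)|\le c\eta$, which proves (11).

Suppose that (C\*) holds, and fix $\tau$. Since $C^*$ is compact, $C_nS_n(t)\to CS(t)$ in norm, uniformly on $[0,\tau]$. Moreover, $B_n^*\to B^*$ uniformly on the relatively compact set $\{S^*(t)C^*f:0\le t\le\tau,\ \|f\|\le1\}$. Thus $\delta_n(\tau)\to0$. Let $n\to\infty$ and then $\tau\to\infty$ in (11). ∎

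### 4.2. Necessity of Adjoint Convergence

**Lemma 6.** *Suppose that (C) holds, and that the gains converge for all norm-convergent data with $U=\mathbb R^2$ and $Y=\mathbb R$. Then (C\*) holds.*

*Proof.* Let $\mathcal G$ be the set of $v\in\mathcal D(A^*)$ that admit $v_n\in\mathcal D(A_n^*)$ with $v_n\to v$ and $A_n^*v_n\to A^*v$. A diagonal argument shows that the subspace $\mathcal G$ is closed in the graph norm. Since $A^*$ has a bounded inverse, $A^*\mathcal G$ is closed in $H$. By the Trotter–Kato theorem, it suffices to prove $A^*\mathcal G=H$.

Take $b\in\mathcal D(A)$, $q\in H$ and $\varepsilon>0$. By (C), there are $b_n\to b$ with $A_nb_n\to Ab$. Consider the norm-convergent data
$$B_n=\varepsilon\,[\,b_n,\ A_nb_n\,],\qquad C_n=(\pi_nq,\cdot).$$
Convergence of $\mathcal K_n^*=P_nB_n$ gives $P_nb_n\to Pb$ and $P_nA_nb_n\to PAb$. By (2) and (1),
$$A_n^*P_nb_n=-P_nA_nb_n+\mathcal K_n^*\mathcal K_nb_n-C_n^*C_nb_n\longrightarrow-PAb+\mathcal K^*\mathcal Kb-(b,q)q=A^*Pb.$$
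Hence this limit lies in $A^*\mathcal G$. As $\varepsilon\to0$, formula (5) gives $\mathcal K\to0$ and $P\to W_q:=\Psi^*\Psi$. Consequently,
$$W_qAb+(b,q)q\in A^*\mathcal G\qquad\text{for all }b\in\mathcal D(A),\ q\in H.$$

Suppose that a unit vector $z$ is orthogonal to all of these vectors. Choosing $b=A^{-1}z$ and $q\perp z$ gives
$$0=(W_qz,z)=\int_0^\infty(S(t)z,q)^2\,dt.$$
So $S(t)z$ is always a multiple of $z$, and $S(t)z=e^{-\gamma t}z$ for some $\gamma>0$. Choosing $b=q=z$ then gives
$$0=(W_zAz,z)+1=-\tfrac12+1,$$
a contradiction. ∎

### 4.3. Convergence of the Gains

**Theorem 2.** *Let $S$ be exponentially stable, and consider a consistent scheme in the sense of §2.3. The following are equivalent.*

*(a) The gains converge for all convergent data with $\dim Y<\infty$.*

*(b) The gains converge for all norm-convergent data with $U=\mathbb R^2$ and $Y=\mathbb R$.*

*(c) Condition (C\*) holds and $\sup_n\Lambda_1(A_n)<\infty$.*

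*The equivalence also holds for general compact output operators, that is, when the restrictions on $Y$ are removed from (a) and (b) and $\Lambda_1$ is replaced by $\Lambda_\infty$.*

*Proof.* Clearly (a) implies (b). By (7) and Lemma 5, (c) implies (a).

Assume (b). Consistency and Lemma 6 give (C\*). Let $j=1$ or $j=\infty$, according to the case, and suppose that $\Lambda_j(A_n)$ is unbounded. Each term is finite, so there are indices $n_1<n_2<\cdots$ with $\Lambda_j(A_{n_l})\ge4l^4$. Corollary 1, applied on $H_{n_l}$, gives data of norm at most $1/l$ whose gain exceeds $l$. Their outputs lie in the fixed space $Y=\mathbb R$ or $Y=H$. Append a zero second input, and use zero data at every other index. These data converge in norm to zero and their gains are unbounded, contradicting (b). ∎

**Remark 2.** Consistency cannot be deduced from convergence of the gains. Let $H=\ell^2$ and $A=-I$. On the first $2n$ coordinates, take
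$$A_n=\begin{pmatrix}-I&-I\\ I&0\end{pmatrix}.$$
For data supported in the first $n$ coordinates, substitution in (2) gives $P_n=P\oplus P$, so $\mathcal K_n=\mathcal K$. The scheme is uniformly exponentially stable, so by (5) its gains are locally Lipschitz in the data, uniformly in $n$. They therefore converge for all norm-convergent data. Neither (C) nor (C\*) holds.

### 4.4. Convergence of the Riccati Operators

For comparison, we characterize convergence of $P_n$. The sufficiency part is classical in substance [12], and the argument for uniform stability is that of Weiss [27].

**Theorem 3.** *Under the assumptions of Theorem 2, the following are equivalent.*

*(a) $P_n\to P$ for all convergent data.*

*(b) $P_n\to P$ for all norm-convergent data with $U=\mathbb R^2$ and $Y=\mathbb R$.*

*(c) Condition (C\*) holds and the $S_n$ are uniformly exponentially stable.*

*Proof.* Assume (c). As in Lemma 5, $\delta_n(\tau)\to0$ for each $\tau$. Dominated convergence gives $\Psi_n\to\Psi$ and $F_n\to F$ in norm, and (5) gives (a). Clearly (a) implies (b).

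Assume (b). The gains converge for the same data, so Theorem 2 gives (C\*). Take $B_n=0$ and $C_n=(\pi_nq,\cdot)$. Then $P_n=\Psi_n^*\Psi_n$ is bounded for each $q$. The operator $\Psi_n$ is linear in $q$, so the uniform boundedness principle gives
$$\int_0^\infty(S_n(t)x,q)^2\,dt\le c\|x\|^2\|q\|^2\qquad\text{for all }n,x,q.$$
Taking Laplace transforms, we obtain $\|(s-A_n)^{-1}\|\le c_0(\operatorname{Re}s)^{-1/2}$ for $\operatorname{Re}s>0$. Put $\delta=(2c_0)^{-2}$. The resolvents are bounded by $1/(2\delta)$ for $\operatorname{Re}s\ge\delta$. A Neumann series bounds them by $1/\delta$ for $\operatorname{Re}s\ge0$.

Since $M<\infty$, the direct sum of the $S_n$ is a $C_0$-semigroup on $\bigoplus_nH_n$, and its resolvent is bounded on the right half-plane. By the Gearhart–Prüss theorem [23], a Hilbert space semigroup with this property is exponentially stable. This proves (c). ∎

## 5. Model LQR Problems

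For consistent schemes, §2.4 and Lemma 7 in the appendix give the implications
$$\text{uniform exponential stability}\ \Rightarrow\ \sup_n\Lambda_\infty(A_n)<\infty\ \Rightarrow\ \sup_n\Lambda_1(A_n)<\infty\ \Rightarrow\ \sup_{n,t}\|S_n(t)\|<\infty.$$
In this section we check the conditions for several schemes, and we show that none of the implications can be reversed.

### 5.1. Energy-Stable and Translation-Invariant Schemes

Von Neumann's inequality [25] states that a contraction semigroup on a Hilbert space satisfies $\|\int\phi(t)S(t)\,dt\|\le\|\hat\phi\|_{L^\infty}$ for scalar $\phi\in L^1$. Thus $\Lambda_1(A_n)\le\beta$ if $S_n$ is contractive in a Hilbert norm with $\|x\|\le\|x\|_n\le\beta\|x\|$. In general, a von Neumann inequality with a constant does not produce such a norm [22], and none is used in Theorem 2.

As a first example, let $A=-I$ on $\ell^2$, and let $A_n=\operatorname{diag}(-1,\dots,-1,-1/n)$ on the first $n$ coordinates. Use the Cauchy–Schwarz inequality on the first $n-1$ coordinates and von Neumann's inequality on the last. This gives $\Lambda_\infty(A_n)\le2$, although the scheme is not uniformly exponentially stable.

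Constant-coefficient schemes on periodic grids decompose into Fourier blocks of fixed size. For these, boundedness is exactly the right condition.

**Proposition 1.** *Assume (C\*). Suppose that each $H_n$ is finite dimensional, and that the complexification of $A_n$ is unitarily equivalent to a direct sum of matrices of order at most $m$, with $m$ independent of $n$. Then the gains converge for all convergent data with $\dim Y<\infty$ if and only if $\sup_{n,t}\|S_n(t)\|<\infty$.*

*Proof.* Necessity follows from Theorem 2 and Lemma 7. For sufficiency we use the Kreiss matrix theorem [16]. If a matrix $Z$ of order at most $m$ satisfies $\|e^{tZ}\|\le M_0$ for all $t\ge0$, then there is a Hermitian $X$ with
$$I\le X\le c(m,M_0)I,\qquad XZ+Z^*X\le0.$$
The direct sums of these matrices define uniformly equivalent norms in which the $S_n$ are contractive. Hence $\sup_n\Lambda_1(A_n)<\infty$, and Theorem 2 applies. ∎

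### 5.2. Finite Elements for a Boundary-Damped Wave Equation

We next consider the type of problem studied in [3]:
$$v_{tt}=v_{xx}\quad\text{on }(0,1),\qquad v(0,t)=0,\qquad v_x(1,t)+v_t(1,t)=0.$$
Let $V=\{v\in H^1(0,1):v(0)=0\}$, and give $H=V\times L^2(0,1)$ the energy norm. The semigroup vanishes for $t\ge2$. Let $V_n\subset V$ consist of the continuous piecewise linear functions on the uniform mesh of size $h=1/n$. On $H_n=V_n\times V_n$, the scheme is
$$(\ddot v,\chi)+(v_x,\chi_x)+\dot v(1)\chi(1)=0\qquad\text{for all }\chi\in V_n.$$

**Proposition 2.** *This scheme satisfies (C) and (C\*), with $\Lambda_1(A_n)\le1$ and $\Lambda_\infty(A_n)\to\infty$. Its gains therefore converge for all convergent data with finitely many outputs, but they are unbounded for some norm-convergent data with compact output operators.*

*Proof.* The semigroups $S_n$ are contractive. An eigenvalue $\lambda=i\mu/h$ of $A_n$ corresponds to nodal values $v_0=0,v_1,\dots,v_n$ satisfying
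$$a(v_{j-1}+v_{j+1})=2dv_j\quad(0<j<n),\qquad av_{n-1}=(d+i\mu)v_n,\tag{14}$$
where $a=1+\mu^2/6$ and $d=1-\mu^2/3$. Zero is not an eigenvalue. If $\mu\ne0$ is real, the energy identity gives $v_n=0$, and then (14) gives $v=0$. So each $S_n$ is exponentially stable, and $\Lambda_1(A_n)\le1$.

Write $A^{-1}(f,g)=(v,f)$, so that $(v_x,\chi_x)=-(g,\chi)-f(1)\chi(1)$ for $\chi\in V$. The orthogonal projection of $V$ onto $V_n$ is nodal interpolation $I_n$. Hence
$$A_n^{-1}\pi_n(f,g)=(I_nv,I_nf)\to(v,f),$$
and the Trotter–Kato theorem gives (C). With $J(v,w)=(-v,w)$, we have $S^*=JSJ$ and $S_n^*=JS_nJ$. This gives (C\*).

We now locate some weakly damped eigenvalues. The values $v_j=(-1)^j\sin j\theta$ solve (14) if
$$\mu^2=\frac{6(1+\cos\theta)}{2-\cos\theta},\qquad i\mu\sin n\theta=a\sin\theta\cos n\theta.$$
Take the analytic branch $\mu=\sqrt{12}\,\big(1-\frac38\theta^2+O(\theta^4)\big)$, and put $\theta=h\zeta$. At $h=0$ the second equation becomes $\sin\zeta=0$. Fix $m$. The implicit function theorem gives roots $\zeta_l=l\pi+O(h)$ for $1\le l\le m$, and hence eigenvalues
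$$\lambda_l=i\sqrt{12}\,\big(h^{-1}-\tfrac38l^2\pi^2h\big)+O(h^2).$$
Their decay rates $\gamma_l=-\operatorname{Re}\lambda_l>0$ are $O(h^2)$, while their imaginary parts are separated by at least $ch$.

Since $A_n^*=JA_nJ$, these are also eigenvalues of $A_n^*$. Let $z_l$ be corresponding unit eigenvectors. By averaging over signs, choose $\epsilon_l=\pm1$ with $\|\sum_l\epsilon_lz_l\|\ge\sqrt m$. Put
$$\phi(t)=\sum_{l=1}^m2\epsilon_l\gamma_le^{\overline{\lambda_l}t}z_l,\qquad\text{so that}\qquad\int_0^\infty S_n^*(t)\phi(t)\,dt=\sum_{l=1}^m\epsilon_lz_l.$$
Then $\|\phi\|_{L^2}\le\sum_l(2\gamma_l)^{1/2}=O(h)$. Also,
$$\|\hat\phi(\omega)\|\le\sum_{l=1}^m\frac{2\gamma_l}{|i\omega-\overline{\lambda_l}|}\le2+O(h),$$
because at each $\omega$ all but at most one of the terms are $O(h)$. Passing to the real or imaginary part of $\phi$ gives $\liminf_n\Lambda_\infty(A_n)\ge\sqrt m/4$. Since $m$ is arbitrary, $\Lambda_\infty(A_n)\to\infty$. The assertions about the gains follow from Theorem 2 and its proof. ∎

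### 5.3. A Bounded Scheme with Divergent Gains

Our last example has one input and one output, and its data do not depend on $n$ except through projection.

**Proposition 3.** *There is a finite-dimensional scheme for $A=-I$ that satisfies (C), (C\*) and $\sup_{n,t}\|S_n(t)\|<\infty$, and there are fixed $b,q\in H$, such that the data $B_n=\pi_nb$, $C_n=(\pi_nq,\cdot)$ give $\|\mathcal K_n\|\to\infty$.*

*Proof.* By Lemma 8 and Corollary 1, there are finite-dimensional spaces $E_n$ and generators $Z_n$ on them with the following properties. The semigroups $e^{tZ_n}$ are exponentially stable and bounded uniformly in $n$. There are $b_n,q_n\in E_n$ of norm at most $2^{-n}$ for which the gain of $(Z_n,b_n,(q_n,\cdot))$ exceeds $2^n$.

Set
$$H=\bigoplus_{j\ge1}(E_j\oplus\mathbb R),\qquad b=\bigoplus_j\big(b_j,\,2^{-j}\big),\qquad q=\bigoplus_j\big(q_j,\,-2^j(b_j,q_j)\big).$$
Both vectors belong to $H$, and their components in each summand $E_j\oplus\mathbb R$ are orthogonal to each other. Define
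$$H_n'=\bigoplus_{j<n}(E_j\oplus\mathbb R),\qquad H_n=H_n'\oplus E_n,\qquad A_n=(-I)\oplus Z_n.$$
The semigroups $S_n$ and their adjoints are uniformly bounded and exact on $H_n'$. The union of these increasing spaces is dense, so (C) and (C\*) hold.

By the orthogonality above, $C_nS_n(t)B_n=(q_n,e^{tZ_n}b_n)$. According to (4), the optimal output for the initial state $B_n$ depends only on this function. It therefore agrees with the optimal output of $(Z_n,b_n,(q_n,\cdot))$ for the initial state $b_n$. The last formula in (4) shows that the $E_n$-component of $\mathcal K_n^*$ represents the gain of that system. Hence $\|\mathcal K_n\|>2^n$. ∎

In particular, $\|P_n\|\to\infty$ in this example. The uniform decay used in the proof of the time-independent estimate of [8] must therefore be counted among its hypotheses. Uniform boundedness cannot replace it, even for rank-one coefficients.

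## 6. Conclusion

For exponentially stable plants with bounded control, and for consistent schemes whose members are individually exponentially stable, we have characterized convergence of the LQR gains over all convergent data. Two properties of the scheme are needed, and together they suffice: convergence of the adjoint semigroups, and a uniform inequality of von Neumann type. The scalar inequality governs finitely many outputs, and the vector-valued inequality governs compact output operators. Uniform exponential stability is the exact condition for the Riccati operators, but it is more than the gains require.

Two questions remain open. The first is whether convergence of the gains for each fixed projected pair $(B,C)$ already forces (3). The second is to find the corresponding characterization for unstable plants and for unbounded control operators.

## Appendix A. Technical Lemmas

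The first lemma shows that $\Lambda_1$ controls transient growth.

**Lemma 7.** *Let $S$ be exponentially stable, with $\|S(t)\|\le M$ on $[0,1]$. Then $\|S(\tau)\|\le4M^2\Lambda_1(A)$ for all $\tau\ge2$.*

*Proof.* Let $k(t)=S(t)\mathbf 1_{[\tau-2,\tau]}(t)$. The restrictions of $\cos\omega t$ and $\sin\omega t$ to this interval have $*$-norm at most $2$, so $\|\hat k(\omega)\|\le4\Lambda_1(A)$. By Plancherel's theorem, convolution with $k$ has norm at most $4\Lambda_1(A)$ on $L^2(\mathbb R;H)$.

Apply this to $f(t)=\mathbf 1_{[0,1]}(t)S(t)x$. For $\tau-1\le t\le\tau$ we have $(k*f)(t)=S(t)x$. Hence
$$\|S(\tau)x\|\le M\Big(\int_{\tau-1}^\tau\|S(t)x\|^2dt\Big)^{1/2}\le4M^2\Lambda_1(A)\|x\|.\qquad∎$$

The second lemma adapts the constructions of [2, 17], which give operators without a bounded $H^\infty$ calculus.

**Lemma 8.** *There is a constant $M_0$ such that $\Lambda_1(Z)$ is unbounded over the finite-dimensional exponentially stable generators $Z$ with $\sup_{t\ge0}\|e^{tZ}\|\le M_0$.*

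*Proof.* Real $\ell^2$ has a Schauder basis $(z_j)$ that is not unconditional [1]. Its partial-sum projections are bounded by a constant $\beta$. Let $N_m$ be the largest norm of a map $z_j\mapsto\epsilon_jz_j$, with $\epsilon_j=\pm1$, on the span of $z_1,\dots,z_m$. Since the basis is not unconditional, $N_m\to\infty$.

On this span define $Zz_j=-\alpha_jz_j$, where $\alpha_j=\eta^j$ and $0<\eta\le\frac12$. The numbers $e^{-\alpha_jt}$ lie in $[0,1]$ and are monotone in $j$. Summation by parts therefore gives $\|e^{tZ}\|\le M_0:=1+\beta$.

Choose signs that attain $N_m$, and put
$$\phi(t)=\sum_{j=1}^m4\epsilon_j\alpha_j(1-\alpha_jt)e^{-\alpha_jt},\qquad\int_0^\infty e^{-st}\phi(t)\,dt=\sum_{j=1}^m\frac{4\epsilon_j\alpha_js}{(s+\alpha_j)^2}.$$
Then $\|\phi\|_{L^2}\le2\sum_j\alpha_j^{1/2}\le5$. For $\omega\ne0$,
$$|\hat\phi(\omega)|\le4\sum_j\min\{|\omega|/\alpha_j,\ \alpha_j/|\omega|\}\le16.$$
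Thus $\|\phi\|_*\le16$. The operator $\int_0^\infty\phi(t)e^{tZ}dt$ multiplies $z_j$ by the Laplace transform of $\phi$ at $\alpha_j$, which tends to $\epsilon_j$ as $\eta\to0$. Consequently $\liminf_{\eta\to0}\Lambda_1(Z)\ge N_m/16$. ∎
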